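# Sharp worst-case normal approximation for robust scale function estimators with a data-driven bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Ruiz and Zamar (2012) showed that local M-estimators of scale based on differences stay asymptotically normal when a bandwidth $h_n$ is replaced by a selector with $\hat h_n/h_n\to1$ in probability. We determine how large the error of this approximation can be. Among all selectors with $P(|\log(\hat h_n/h_n)|>\delta)\le H(\delta)$ for every $\delta$, the largest Kolmogorov distance to the normal law is
$$(1+o(1))\inf_{\delta\ge0}\{c^*m(\delta)+H(\delta)\}+O\big((nh_n)^{-1/2}\big)$$
as $n\to\infty$ and the infimum tends to zero. The constant $c^*$ is explicit, and $m$ depends only on the kernel. A similar formula gives the worst loss of coverage of a confidence interval. The results hold at a fixed interior point, with explicit deterministic centering and scaling, for i.i.d. errors and a regular fixed design, under regularity conditions on the error law, the kernel and the bias. They cover the local MAD and discontinuous kernels.

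*Keywords:* Berry–Esseen bound; data-driven bandwidth; heteroscedasticity; local M-estimators; Stein's method.

## 1. Introduction

Suppose that responses are observed according to
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n. \tag{1}$$
The points $0\le x_1\le\dots\le x_n\le1$ are fixed, the errors are i.i.d. with distribution $G$, and neither $g$ nor $\sigma>0$ is known. Our interest is in $\sigma$, which is needed for prediction intervals and for robust estimation of $g$, and is sometimes the object of study itself.

Differencing the responses removes most of $g$. Rice (1984) used this device for a constant scale, and Müller and Stadtmüller (1987) and Brown and Levine (2007) used it for a scale function. Since squared differences are vulnerable to outliers, Ghement et al. (2008) introduced M-scales of the differences, which Boente et al. (2010) localized. Boente et al. (2012) proposed robust bandwidth selectors for the local estimators. Their main result, Theorem 5.2, states that the normal limit at a deterministic bandwidth $h_n$ is preserved whenever $\hat h_n/h_n\to1$ in probability. It requires a smooth kernel and a twice differentiable score, and it gives no rate.

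The rate matters because selectors may converge slowly. Least squares cross-validation in regression, for instance, has relative error of order $n^{-1/10}$ (Härdle et al., 1988). The closest results we know concern other statistics. Hall and Kang (2001) and Imai and Nishiyama (2022) derived Edgeworth expansions for density estimators with a smooth kernel and a particular plug-in selector. Armstrong and Kolesár (2018) allowed an arbitrary choice within a range of bandwidths and obtained first-order limits through a stationary Gaussian process indexed by $\log h$, which we also use. For a sum of $\nu_n$ i.i.d. terms with a third moment, Landers and Rogge (1976) proved the rate $\varepsilon_n^{1/2}$ when $\varepsilon_n\ge1/n$ and $P(|\nu_n/n-1|>\varepsilon_n)=O(\varepsilon_n^{1/2})$. That setting corresponds to a linear estimator with the uniform kernel.

Our purpose is to turn the limit theorem of Boente et al. (2012) into a sharp quantitative statement. Under conditions A1–A4 below, on the design, the score and error law, the kernel and the bias, we find the worst approximation error compatible with any prescribed bound on the tails of $\log(\hat h_n/h_n)$. The leading constant is exact, and the remainder $(nh_n)^{-1/2}$ carries no logarithm. The result includes the local MAD, rough kernels, and regression functions with jumps.

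Section 2 recalls the estimators, and Section 3 describes the classes of selectors. The theorems are stated in Section 4 and evaluated for common kernels in Section 5. Section 6 closes with some comments, and the Appendix contains the proofs.

## 2. The estimators

Fix $x\in(0,1)$ and write $Y_i^*=Y_{i+1}-Y_i$ and $U_i^*=U_{i+1}-U_i$. Sums over $i$ run from $1$ to $n-1$. Given a kernel $L$, a score $\chi$ and $b\in(0,1)$, the local M-estimator of scale is
$$\hat\sigma_n(h)=\inf\Big\{s>0:\ \sum_iL\Big(\frac{x_i-x}{h}\Big)\chi\Big(\frac{Y_i^*}{s}\Big)\le bK_n(h)\Big\}, \tag{2}$$
with $\inf\emptyset=\infty$. Nadaraya–Watson weights correspond to $K_n(h)=\sum_iL((x_i-x)/h)$, and Rosenblatt weights to $K_n(h)=nh$. The consistency constant $a$ of Boente et al. (2012) has been absorbed into $\chi$.

Let $\lambda(\theta)=E\chi(\theta U_1^*)$ and let $\theta_0$ solve $\lambda(\theta_0)=b$. The target of (2) is the scale functional $S=\sigma(x)/\theta_0$. We put $R=\int L^2$ and
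$$v_1=\operatorname{Var}\chi(\theta_0U_1^*)+2\operatorname{Cov}\{\chi(\theta_0U_1^*),\chi(\theta_0U_2^*)\},\qquad v_2=\frac{\theta_0\lambda'(\theta_0)}S,\qquad \tau^2=\frac{v_1R}{v_2^2}.$$

**Remark 2.1.** The choice $\chi(y)=1\{|y|>c\}$, $b=1/2$ gives the local MAD. The Beaton–Tukey estimator uses $\chi(y)=1-(1-y^2/c^2)_+^3$.

## 3. Bandwidth selectors and their accuracy

A *selector* $\hat h$ is a positive measurable function of the data and of an independent uniform variable. The latter allows for randomization, as in $K$-fold cross-validation. A *profile* is a nonincreasing function $H:[0,\infty)\to[0,1]$. For a given model (1) and a deterministic $h_n$, let
$$\mathcal C_n(H)=\big\{\hat h:\ P(|\log(\hat h/h_n)|>\delta)\le H(\delta)\text{ for all }\delta\ge0\big\}.$$
Nothing is assumed about the way $\hat h$ depends on the data.

Write $k_u(y)=k(e^{-u}y)$ for the dilations of a function $k$. With $\mathbb B$ a two-sided Brownian motion, define
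$$Z(u)=(Re^u)^{-1/2}\int L_u\,d\mathbb B,\qquad m(\delta)=E\sup_{|u|\le\delta}Z(u).$$
This is the stationary process of Armstrong and Kolesár (2018), and we take its continuous version. The variable $Z_0=Z(0)$ is standard normal, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Our results are expressed through
$$\mathcal E(c,H)=\inf_{\delta\ge0}\{c\,m(\delta)+H(\delta)\}. \tag{3}$$

## 4. Normal approximation of data-driven local scale M-estimates

We begin with the conditions on the model, the score and the kernel.

**A1.** There is a distribution function $F$ on $[0,1]$, with a continuous positive density $f$, such that $\max_i|F(x_i)-i/n|=O(n^{-1})$. For Rosenblatt weights, $f\equiv1$. The functions $g$ and $\sigma$ have bounded variation, $\inf\sigma>0$, and $\sigma$ is continuous at $x$.

**A2.** The score is even, and nondecreasing and left-continuous on $(0,\infty)$, with $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$. Moreover:

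(i) $\lambda$ has a locally Lipschitz derivative on $(0,\infty)$;

(ii) for $d\in\mathbb R$ and $\theta,\theta'$ in any compact subset of $(0,\infty)$,
$$E|\chi(d+\theta'U_2-\theta U_1)-\chi(\theta U_1^*)|\le C(|d|+|\theta'-\theta|);$$

(iii) $\theta_0$ exists and $\lambda'(\theta_0)>0$.

**A3.** $\int L=1$ and $L=L^{\rm m}+L^{\rm a}$, both terms being even. The function $L^{\rm m}$ is bounded, compactly supported and nonincreasing on $[0,\infty)$. The function $L^{\rm a}$ is absolutely continuous, vanishes at infinity, and satisfies
$$\int\big\{(1+|y|)|(L^{\rm a})'(y)|+y^2(L^{\rm a})'(y)^2\big\}dy<\infty.$$
If $L$ takes negative values, we also require that $G$ be continuous and that $\chi\in C^2$, with $y\chi'(y)$ and $y^2\chi''(y)$ bounded.

To describe the bias, set $N=nh_nf(x)$, $y_i=(x_i-x)/h_n$ and
$$Q_n(u,s)=\sum_iL_u(y_i)\lambda\Big(\frac{\sigma(x_i)}s\Big)-bK_n(h_ne^u),\qquad \Sigma_n^2(s)=\operatorname{Var}\sum_iL(y_i)\chi\Big(\frac{Y_i^*}s\Big).$$
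Let $\Sigma_n=\Sigma_n(S)$. The standardized bias at the bandwidth $h_ne^u$ is $B_n(u)=e^{-u}Q_n(u,S)/\Sigma_n$.

**A4.** $h_n\to0$ and $N\to\infty$. There are real numbers $\beta,\dot\beta$ such that $B_n(0)\to\beta$ and, for every sequence $\delta_n\to0$,
$$\sup_{|u|\le\delta_n}|B_n(u)-B_n(0)-\dot\beta u|=o(\delta_n)+O(N^{-1/2}).$$

These conditions hold in the usual situations.

**Proposition 4.1.** (a) *For a score of the shape described in A2, conditions A2(i) and A2(ii) hold in each of two cases:*

- *$\chi\in C^2$, the functions $y\chi'(y)$ and $y^2\chi''(y)$ are bounded, and $E|U_1|^{1/2}<\infty$;*
- *$\chi=1$ outside a bounded interval, and $G$ has a density $G'$ of bounded variation with $yG'(y)$ bounded.*

(b) *Assume A1–A3, $nh_n\to\infty$ and $\int|y|^3|(L^{\rm a})'|<\infty$. If $\sigma'(x)$ exists and $nh_n^3$ has a finite limit, then A4 holds with $\beta=\dot\beta=0$. If $\sigma''(x)$, $f'(x)$ and $\lambda''(\theta_0)$ exist and $nh_n^5\to\gamma^2$, $0\le\gamma<\infty$, then A4 holds with $\dot\beta=2\beta$ and*
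$$\beta=\frac{\gamma A\int y^2L}{\{f(x)v_1R\}^{1/2}},\qquad A=\frac{f(x)}2\Big\{\frac{\lambda'(\theta_0)\sigma''(x)}S+\frac{\lambda''(\theta_0)\sigma'(x)^2}{S^2}\Big\}+\frac{f'(x)\lambda'(\theta_0)\sigma'(x)}S.$$

In particular, both estimators of Remark 2.1 satisfy A2 under any finite mixture of normal and Cauchy laws.

**Remark 4.1.** Our hypotheses and those of Boente et al. (2012) are not nested. We relax their smoothness requirements on $g$, $\sigma$ and $L$ and, for nonnegative kernels, on $\chi$. We also allow $nh_n^5\to\gamma^2>0$ with $\sigma'(x)\ne0$, which their condition N3(ii) excludes for second-order kernels.

On the other hand, we specify the design density, because the variance depends on it, and we control the bias at bandwidths near $h_n$. Condition A2(ii) is a locally uniform counterpart of their N2(ii), and for signed kernels we assume that $G$ is continuous. Our $v_1$ also differs from the printed one: its covariance involves adjacent differences and has no factor $\int L^2$; see (A.5).

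The next result describes the function $m$.

**Proposition 4.2.** *Under A3, the limit $\kappa=\lim_{u\downarrow0}\|Z(u)-Z_0\|_2/u$ exists in $(0,\infty]$. As $\delta\downarrow0$:*

(a) *$m(\delta)\asymp\|L_\delta-L\|_2$, and $C^{-1}\delta\le m(\delta)\le C\delta^{1/2}$;*

(b) *for each real $\nu$, with the convention $\nu/\infty=0$,*
$$E\sup_{|u|\le\delta}\{Z(u)+\nu u\}\sim(\pi/2)^{1/2}\,E|Z_0+\nu/\kappa|\;m(\delta);$$

(c) *if $\kappa<\infty$, then $m(\delta)\sim(2/\pi)^{1/2}\kappa\delta$. This is the case when $L^{\rm m}=0$, and then $\kappa^2=R^{-1}\int y^2L'^2-1/4$;*

(d) *for the uniform kernel, $\kappa=\infty$ and $m(\delta)\sim2(\delta/\pi)^{1/2}$.*

We standardize the estimator with constants that do not depend on the selector:
$$J_n=-\frac{\partial Q_n}{\partial s}(0,S),\qquad S_n=S+\frac{Q_n(0,S)}{J_n},\qquad \tau_n=\frac{\Sigma_n}{J_n}.$$
They satisfy $N^{1/2}(S_n-S)\to\beta\tau$ and $N^{1/2}\tau_n\to\tau$. The worst approximation error over $\mathcal C_n(H)$ is
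$$\mathcal D_n(H)=\sup_{\hat h\in\mathcal C_n(H)}\ \sup_t\Big|P\Big(\frac{\hat\sigma_n(\hat h)-S_n}{\tau_n}\le t\Big)-\Phi(t)\Big|.$$

**Theorem 4.1.** *Assume A1–A4, and let $\mathcal E=\mathcal E(c^*,H)$ with*
$$c^*=\max_t\ \tfrac12e^{-t^2/2}E\Big|Z_0+\frac{\dot\beta-t/2}{\kappa}\Big|.$$

(a) *For each $\epsilon>0$ there are positive constants $C,\mathcal E_0,n_0$ such that, for all $n\ge n_0$ and all profiles with $\mathcal E\le\mathcal E_0$,*
$$|\mathcal D_n(H)-\mathcal E|\le\epsilon\,\mathcal E+CN^{-1/2}.$$

(b) *There is a constant $C$ such that, for all large $n$ and all profiles,*
$$C^{-1}\mathcal E-CN^{-1/2}\le\mathcal D_n(H)\le C(\mathcal E+N^{-1/2}).$$

Since $m$ is nondecreasing, positive on $(0,\infty)$ and tends to zero at the origin, the following statements are immediate.

**Corollary 4.1.** *Assume A1–A4, and let $H_n$ be profiles.*

(i) *$\mathcal D_n(H_n)\to0$ if and only if $H_n(\delta)\to0$ for each $\delta>0$. In particular, if $\hat h_n/h_n\to1$ in probability, then $N^{1/2}\{\hat\sigma_n(\hat h_n)-S\}$ is asymptotically normal with mean $\beta\tau$ and variance $\tau^2$.*

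(ii) *$\mathcal D_n(H_n)=O(N^{-1/2})$ if and only if $m(\delta_n)+H_n(\delta_n)=O(N^{-1/2})$ for some sequence $\delta_n$.*

(iii) *If $\mathcal E(c^*,H_n)\to0$ and $N^{1/2}\mathcal E(c^*,H_n)\to\infty$, then $\mathcal D_n(H_n)\sim\mathcal E(c^*,H_n)$.*

Part (i) gives the conclusion of Theorem 5.2 of Boente et al. (2012), together with a converse.

In a confidence interval the selected bandwidth also determines the length. For $z>0$ let
$$\mathcal I_n(h)=\big[\hat\sigma_n(h)e^{-zw(h)},\ \hat\sigma_n(h)e^{zw(h)}\big),\qquad w(h)=\frac{\tau/S}{\{nhf(x)\}^{1/2}}.$$
The ratio $\tau/S$ involves neither $g$ nor $\sigma$, so the interval can be computed once $G$ is specified. The worst loss of coverage due to selection is
$$\mathcal L_n(H)=P\{S\in\mathcal I_n(h_n)\}-\inf_{\hat h\in\mathcal C_n(H)}P\{S\in\mathcal I_n(\hat h)\}.$$

**Theorem 4.2.** *Assume A1–A4 and fix $z>0$. Both conclusions of Theorem 4.1 hold with $\mathcal L_n(H)$ in place of $\mathcal D_n(H)$, and with $c^*$ replaced by*
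$$c_z^*=\tfrac12\big\{e^{-(z-\beta)^2/2}+e^{-(z+\beta)^2/2}\big\}\,E\Big|Z_0+\frac{\dot\beta+\beta/2}{\kappa}\Big|.$$

When $\beta=\dot\beta=0$, we have $c_z^*=2\phi(z)$, and neither leading term depends on the score or on the error law.

## 5. Examples

### 5.1. Selectors with bounded relative error

Take $\beta=\dot\beta=0$, and consider all selectors with $|\log(\hat h/h_n)|\le\varepsilon_n$, where $\varepsilon_n\to0$. Then $\mathcal E(c^*,H_n)=c^*m(\varepsilon_n)$ for large $n$. The inequality $E|Z_0+y|\le(1+y^2/2)E|Z_0|$ shows that $c^*=(2\pi)^{-1/2}$ if $\kappa\ge1/2$. We obtain the following equivalents, each valid when it is of larger order than $N^{-1/2}$.

| Kernel | $\kappa^2$ | $\mathcal D_n(H_n)$ |
|---|---|---|
| Gaussian | $1/2$ | $\varepsilon_n/(\pi\sqrt2)$ |
| Epanechnikov | $5/4$ | $\sqrt5\,\varepsilon_n/(2\pi)$ |
| Uniform | $\infty$ | $\sqrt{2\varepsilon_n}/\pi$ |

In each row, $\mathcal L_n(H_n)\sim2e^{-z^2/2}\mathcal D_n(H_n)$. Kernels proportional to $(1-y^2)_+^p$, $0<p<1/2$, give the intermediate orders $\varepsilon_n^{p+1/2}$.

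### 5.2. Selectors with Gaussian tails

Let $H_n(\delta)=\min\{1,2\exp(-\delta^2/2\varepsilon_n^2)\}$ with $\varepsilon_n\to0$. If $m(\delta)$ is equivalent to a multiple of $\delta^p$, minimizing (3) gives
$$\mathcal E(c^*,H_n)\sim c^*m\big(\varepsilon_n\{2p\log(1/\varepsilon_n)\}^{1/2}\big).$$
Take $h_n\asymp n^{-1/5}$, so that the error at a fixed bandwidth is $O(n^{-2/5})$. For $\varepsilon_n=n^{-1/10}$, the worst error has order $n^{-1/10}(\log n)^{1/2}$ with the Gaussian kernel and $n^{-1/20}(\log n)^{1/4}$ with the uniform kernel. For $\varepsilon_n=n^{-1/2}$, the Gaussian kernel retains the rate $n^{-2/5}$, whereas the uniform kernel gives $n^{-1/4}(\log n)^{1/4}$.

### 5.3. The remainder cannot be improved

Let $g=0$, $\sigma=1$, $x_i=i/(n+1)$ and $P(U_1=\pm1)=1/2$. Use Nadaraya–Watson weights, the uniform kernel, the Beaton–Tukey score and $b=1/4$. Then A1–A4 hold whenever $h_n\to0$ and $nh_n\to\infty$.

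The estimator $\hat\sigma_n(h_n)$ is a function of the number of nonzero differences in the window. This number is binomial with success probability $1/2$ and of order $N$ trials, so the estimator has an atom of mass at least $C^{-1}N^{-1/2}$. Since $h_n$ belongs to every class $\mathcal C_n(H)$, this model has $\mathcal D_n(H)\asymp\mathcal E(c^*,H)+N^{-1/2}$, uniformly in $H$.

## 6. Concluding remarks

The speed at which a consistent selector converges does not affect the limit law, but it determines the accuracy that can be guaranteed for the normal approximation. Under A1–A4, the functional (3) describes this dependence exactly, up to the fixed-bandwidth error. Smooth kernels lose an amount linear in the relative error of the bandwidth, while the uniform kernel loses its square root.

The upper bounds apply to every selector. The lower bounds are attained by least favorable selectors, which depend on the model, and a particular rule may do better. We have not determined the profiles of the robust cross-validation rules of Boente et al. (2012).

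## Appendix

Write $\alpha=N^{-1/2}$, $\sigma_i=\sigma(x_i)$ and $\xi_i(s)=\chi(Y_i^*/s)-E\chi(Y_i^*/s)$. Throughout, $0\le\delta\le1$, $n$ is large, and $C$ denotes constants. The probability space is complete, so the suprema below are measurable.

### A.1. Preliminary estimates

Define
$$L^-(y)=\int_{|y|}^\infty\{(L^{\rm a})'\}_+,\qquad L^+=L+L^-,\qquad \bar L=L^++L^-.$$
These functions are bounded, integrable, nonnegative and nonincreasing in $|y|$. Put $\Lambda_\delta=\bar L_\delta-\bar L_{-\delta}$ and $\rho=\rho(\delta)=\|\Lambda_\delta\|_2$. Then $|L_u-L|\le\Lambda_\delta$ for $|u|\le\delta$. From $\|\bar L_u\|_p=e^{u/p}\|\bar L\|_p$ we get
$$\|\Lambda_\delta\|_1\le C\delta,\qquad C^{-1}\delta\le\rho\le C\delta^{1/2}. \tag{A.1}$$
For absolutely continuous $k$, we have $k_\delta-k_{-\delta}=-\int_{-\delta}^\delta(yk')_u\,du$. Minkowski's inequality and the compact support of $L^{\rm m}$ therefore give
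$$\|L^-_\delta-L^-_{-\delta}\|_2\le C\delta,\qquad \lim_{y_0\to\infty}\sup_{0<\delta\le1}\delta^{-1}\|\Lambda_\delta1_{\{|y|>y_0\}}\|_p=0\quad(p=1,2). \tag{A.2}$$

Let $\|k\|_V$ be the supremum norm plus the total variation of $k$. Put $f_n(y)=f(x+h_ny)/f(x)$, with $f=0$ off $[0,1]$. By A1, the counting function of the design differs from $nF$ by $O(1)$. Koksma's inequality then yields
$$N^{-1}\sum_ik(y_i)=\int kf_n+O(\|k\|_V/N). \tag{A.3}$$

Let $\omega_i=|g(x_{i+1})-g(x_i)|+|\sigma_{i+1}-\sigma_i|$, so that $\sum_i\omega_i\le C$. By monotonicity, $E|\chi(\theta U_1^*)-\chi(\theta'U_1^*)|=|\lambda(\theta)-\lambda(\theta')|$. Hence A2 gives, for $s$ and $\theta$ in compact subsets of $(0,\infty)$,
$$E|\chi(Y_i^*/s)-\chi(\theta U_i^*)|\le C(\omega_i+|\sigma_i/s-\theta|). \tag{A.4}$$

The variables $\xi_i(s)$ are 1-dependent. In the variance of $\sum_ik(y_i)\xi_i(s)$, replacing $k(y_i)k(y_{i+1})$ by $k(y_i)^2$ costs $O(\|k\|_V^2)$. By (A.4), this variance is therefore
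$$v_1\sum_ik(y_i)^2+O\Big(\sum_ik(y_i)^2|\sigma_i/s-\theta_0|+\|k\|_V^2\Big).$$
Let $k$ and $s$ depend on $n$. Suppose that $s\to S$, that $\|k\|_V=o(N^{1/2})$, and that the functions $k^2$ have bounded integrals and uniformly negligible tails. Then (A.3) shows that
$$N^{-1}\operatorname{Var}\sum_ik(y_i)\xi_i(s)=v_1\int k^2+o(1). \tag{A.5}$$

The constant $v_1$ is positive. Its covariance term equals $\operatorname{Var}E\{\chi(\theta_0U_1^*)\mid U_2\}\ge0$, because $\chi$ is even. Its variance term is positive, because $\chi(0+)=0<b$ and zero is in the support of $U_1^*$.

Thus $\Sigma_n^2\sim Nv_1R$. Also, $J_n=\sum_iL(y_i)j(x_i)$, where $j=\lambda'(\sigma/S)\sigma/S^2$ has bounded variation and is continuous at $x$. So $J_n\sim Nv_2$, which proves the limits stated for $S_n$ and $\tau_n$.

In Lemmas A.1 and A.3, $\xi_i$ denotes any centered function of $(U_i,U_{i+1})$ with $|\xi_i|\le1$.

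**Lemma A.1.** *For $-1\le u_0\le u_1\le1$,*
$$\Big\|\sup_{u_0\le u\le u_1}\Big|\alpha\sum_i(L_u-L_{u_0})(y_i)\xi_i\Big|\,\Big\|_4\le C(\|\bar L_{u_1}-\bar L_{u_0}\|_2+\alpha).$$
*The same bound, without the term $\alpha$, holds for $\int(L_u-L_{u_0})\,d\mathbb B$. In both statements $L$ may be replaced by $L^\pm$.*

*Proof.* It suffices to treat $L^\pm$. The vector $V(u)=(\alpha(L^\pm_u-L^\pm_{u_0})(y_i))_i$ has nonnegative, nondecreasing coordinates. Therefore
$$\|V(u)-V(u')\|^2\le\big|\,\|V(u)\|^2-\|V(u')\|^2\big|,$$
and its range is covered by $1+\epsilon^{-2}$ Euclidean balls of radius $\epsilon\|V(u_1)\|$. Hoeffding's inequality, applied separately to even and odd $i$, shows that the sums have sub-Gaussian increments in this metric. The chaining bound (van der Vaart and Wellner, 1996, Section 2.2) gives $C\|V(u_1)\|$, and (A.3) completes the estimate. The Gaussian case is the same, with the $L^2$ metric. ∎

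**Proof of Proposition 4.2.** The correlation $r(u)=EZ(u)Z_0$ tends to zero as $u\to\infty$, so the spectral measure is not concentrated at zero. By Fatou's lemma and dominated convergence, $2\{1-r(u)\}/u^2$ tends to its second moment, which is $\kappa^2\in(0,\infty]$.

Lemma A.1 and (A.1) give $\|\sup_{|u|\le\delta}|Z(u)-Z_0|\|_4\le C\rho$, whence $m(\delta)\le C\rho$. For small $\delta$,
$$m(\delta)\ge E\max\{Z(\delta),Z(-\delta)\}=(2\pi)^{-1/2}\|Z(\delta)-Z(-\delta)\|_2\ge C^{-1}\delta.$$
Since $\bar L=L+2L^-$, (A.2) gives $\rho\le\|L_\delta-L_{-\delta}\|_2+C\delta$. The right side is at most $Cm(\delta)$ by the last display. It is also at most $C\|L_\delta-L\|_2\le C\rho$, because $\|L_\delta-L\|_2\ge(e^{\delta/2}-1)R^{1/2}$. This proves (a), and also that $m(\delta)\asymp\rho$.

If $\kappa=\infty$, the same display gives $\delta=o(m(\delta))$, and (b) follows. If $\kappa<\infty$, then $Z(u)-Z_0=\int_0^uZ'$, where $Z'$ is mean-square continuous with variance $\kappa^2$. Hence
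$$E\sup_{|u|\le\delta}\{Z(u)+\nu u\}=\delta\,E|\kappa Z_0+\nu|+o(\delta).$$
This proves (b) and the first claim in (c). When $L^{\rm m}=0$, the $L^2$ derivative of $e^{-u/2}L_u$ at zero is $-(yL'+L/2)$, and $\int yLL'=-R/2$. This gives the formula for $\kappa$.

For the uniform kernel, $Z$ has the law of $e^{-u/2}\mathbb B(e^u)$. Part (d) follows from $E\sup_{[0,t]}\mathbb B=(2t/\pi)^{1/2}$. ∎

**Lemma A.2.** *There is $\eta_0>0$ such that, outside an event of probability $O(\alpha)$, for all $|u|\le1$ and $|s-S|\le\eta_0$,*
$$\hat\sigma_n(h_ne^u)>s\iff\sum_iL_u(y_i)\chi(Y_i^*/s)>bK_n(h_ne^u).$$

*Proof.* If $L\ge0$, the sum is nonincreasing and right-continuous in $s$, and the equivalence always holds.

Suppose that $L$ takes negative values. For bounded continuous $k$, the mean $Ek(Y_i^*)$ is close to $Ek(\sigma(x)U_1^*)$ whenever $|x_i-x|$ and $\omega_i$ are small. Only boundedly many $\omega_i$ exceed a given level. By (A.3), Lemma A.1 and Markov's inequality, for each $\epsilon>0$,
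$$\sup_{|u|\le1}\Big|N^{-1}\sum_iL_u^\pm(y_i)k(Y_i^*)-e^u\Big(\int L^\pm\Big)Ek(\sigma(x)U_1^*)\Big|\le\epsilon$$
outside an event of probability $O(\alpha)$.

Let $\chi_1(y)=y\chi'(y)$. The classes $\{\chi(\cdot/s):0<s\le2S\}$ and $\{\chi_1(\cdot/s):S/2\le s\le2S\}$ are covered by finitely many brackets, with bounded continuous endpoints, of arbitrarily small mean width under the law of $\sigma(x)U_1^*$. For the first class this follows from monotonicity and $P(U_1^*=0)=0$. The second is Lipschitz in $s$ for the supremum norm. So the last display holds uniformly over both classes.

Now $K_n(h_ne^u)/N\to e^u$ uniformly, and $E\chi_1(\theta U_1^*)=\theta\lambda'(\theta)$ is bounded away from zero near $\theta_0$. For small $\eta_0$, outside an event of probability $O(\alpha)$, the sum in the lemma thus exceeds $bK_n$ on $(0,S-\eta_0]$ and is strictly decreasing on $[S-\eta_0,S+\eta_0]$. It is also continuous in $s$, which proves the equivalence. ∎

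### A.2. A first-order perturbation of the normal approximation

Part (a) of the next lemma is of the type obtained by Chen and Shao (2007) and Zhang (2022). Its proof uses resampling as in Chatterjee (2008) and the monotonicity argument of Shao and Zhang (2019). Part (b) identifies the leading term, which is what yields exact constants.

For a function $V$ of $U_1,\dots,U_n$, let $V^j$ be its value when $U_j$ is replaced by an independent copy, and let $\nabla_jV=V-V^j$. Put $\varphi_\eta(w)=\eta^{-1}(1-|w|/\eta)_+$.

**Lemma A.3.** *Let $\alpha,\varrho\in(0,K]$ be arbitrary. Let $W=\sum_ia_i\xi_i$ have variance one, with $\max|a_i|\le K\alpha$ and $\sum a_i^2\le K$. Let $\Delta$ be a function of the errors such that*
$$\|\Delta\|_2\le K\varrho,\qquad|\nabla_j\Delta|\le\min\{K\alpha,\ d_j+d_j'\}.$$
*Here the $d_j\ge0$ are constants with $\sum d_j^2\le K\varrho^2$, and the $d_j'\ge0$ are random with $\sum Ed_j'\le K$. Then, for all $t$ and $0<\eta\le1$, with $C$ depending only on $K$:*

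(a) $|P(W+\Delta>t)-\bar\Phi(t)|\le C(\alpha+\varrho)$;

(b) $|P(W+\Delta>t)-\bar\Phi(t)-E\{\Delta\varphi_\eta(W-t)\}|\le C(\alpha+\eta\varrho+\varrho^2/\eta^2)$.

*Proof.* With $a_0=a_n=0$, set
$$M_j=a_jE(\xi_j\mid U_j)+a_{j-1}\{\xi_{j-1}-E(\xi_{j-1}\mid U_{j-1})\}.$$
Then $W=\sum_jM_j$, and $M_j$ integrates to zero in $U_j$. Hence, for square integrable $V$,
$$E(WV)=\tfrac12\sum_jE(\nabla_jM_j\,\nabla_jV). \tag{A.6}$$
Both $|\nabla_jM_j|$ and $|\nabla_jW|$ are at most $e_j=2(|a_{j-1}|+|a_j|)$. The sequences $\nabla_jM_j\nabla_jW$ and $e_j\nabla_jW$ are 2-dependent, with terms bounded by $e_j^2$, and $\sum e_j^4\le C\alpha^2$. Using (A.6) with $V=W$, we get
$$E\Big|1-\tfrac12\sum_j\nabla_jM_j\nabla_jW\Big|+E\Big|\sum_je_j\nabla_jW\Big|\le C\alpha. \tag{A.7}$$

Put $T=W+\Delta$. Let $\psi$ be bounded and absolutely continuous. Suppose that a version of its derivative satisfies $|\psi'|\le2$ and $|\psi'(w)-\psi'(w')|\le|\Gamma(w)-\Gamma(w')|$, where $\Gamma$ is nondecreasing and $|\Gamma|\le4$. Then
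$$|\nabla_j\psi(T)-\psi'(T)\nabla_jT|\le\nabla_jT\,\nabla_j\Gamma(T).$$
By exchangeability, $E\{\nabla_jW\,\nabla_j\Gamma(T)\}=2E\{\Gamma(T)\nabla_jW\}$. Apply (A.6) to $V=\psi(T)$, split $\nabla_jT=\nabla_jW+\nabla_j\Delta$, and use (A.7). This gives
$$|E\{\psi'(T)-W\psi(T)\}|\le C\alpha+\tfrac12\sum_je_jE\big[|\nabla_j\Delta|\{|\psi'(T)|+|\nabla_j\Gamma(T)|\}\big].$$
Since $\sum e_jd_j\le C\varrho$ and $\sum e_jEd_j'\le C\alpha$, it follows that
$$|E\{\psi'(T)-T\psi(T)\}|\le C\alpha+C\varrho\Big\{\|\psi\|_\infty+E|\psi'(T)|+\max_jE|\nabla_j\Gamma(T)|\Big\}. \tag{A.8}$$

The function $\psi_t(w)=\Phi(w\wedge t)\bar\Phi(w\vee t)/\phi(w)$ solves
$$\psi_t'(w)-w\psi_t(w)=1\{w\le t\}-\Phi(t).$$
The functions $\psi_t$, $\psi_t'$ and $w\psi_t(w)$ are bounded by one in absolute value, and the last is increasing (Chen et al., 2011, Lemma 2.3). So (A.8) applies with $\Gamma_t(w)=w\psi_t(w)+1\{w>t\}$, which proves (a).

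For (b), let $\Psi(w)=\int1\{w\le t'\}\varphi_\eta(t'-t)\,dt'$ and $k=1_{(-\infty,t]}-\Psi$. Use
$$\psi=\psi_t-\int\psi_{t'}\varphi_\eta(t'-t)\,dt',\qquad\Gamma=\Gamma_t+\int\Gamma_{t'}\varphi_\eta(t'-t)\,dt'.$$
Then $\psi'(w)-w\psi(w)=k(w)-Ek(Z_0)$. Direct differentiation gives $|\partial_t\psi_t(w)|\le1$. Therefore
$$|\psi|\le\eta,\qquad|\psi'(w)|\le\eta(1+|w|)+1\{|w-t|\le\eta\}.$$
By (a), $E|\psi'(T)|\le C(\eta+\alpha+\varrho)$. Since $|\nabla_jT|\le C\alpha$, part (a) also gives
$$E|\nabla_j\Gamma(T)|\le\int P(|T-w|\le C\alpha)\,d\Gamma(w)\le C(\alpha+\varrho).$$
Thus (A.8) yields $|Ek(T)-Ek(Z_0)|\le C(\alpha+\eta\varrho+\varrho^2)$, and the same holds with $W$ in place of $T$.

Finally, $\Psi'=-\varphi_\eta(\cdot-t)$ is $\eta^{-2}$-Lipschitz, so
$$E\{\Psi(W)-\Psi(T)\}=E\{\Delta\varphi_\eta(W-t)\}+O(\varrho^2/\eta^2).$$
Part (a), with $\Delta=0$ and $\varrho=\alpha$, gives $P(W>t)=\bar\Phi(t)+O(\alpha)$. Together these estimates prove (b). ∎

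### A.3. Crossing probabilities

Let $T_n(u)=\{\hat\sigma_n(h_ne^u)-S_n\}/\tau_n$. Let $I$ be either $[-\delta,\delta]$ or the grid $[-\delta,\delta]\cap N^{-1}\mathbb Z$. For a fixed slope $\mu$, define
$$p^+=P\{T_n(u)>t+\mu u\text{ for some }u\in I\},\qquad p^-=P\{T_n(u)>t+\mu u\text{ for all }u\in I\},$$
$$c_\mu(t)=\tfrac12e^{-t^2/2}E\Big|Z_0+\frac{\dot\beta-\mu-t/2}\kappa\Big|.$$

**Lemma A.4.** *For each $\epsilon>0$ there are positive constants $C,\delta_0,n_0$ such that, for $n\ge n_0$, $0\le\delta\le\delta_0$ and all $t$,*
$$|p^\pm-\bar\Phi(t)\mp c_\mu(t)m(\delta)|\le\epsilon\,m(\delta)+C\alpha. \tag{A.9}$$

*Proof.* The probabilities are monotone in $t$, the function $c_\mu$ vanishes at infinity, and $\bar\Phi(\log N)=o(\alpha)$. So it suffices to treat $|t|\le\log N$.

Suppose the claim fails. Then, along a subsequence, there are $\delta=\delta_n\to0$ and $t=t_n$ for which the left side $\mathcal R_n$ of (A.9) satisfies
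$$\mathcal R_n>\epsilon\,m(\delta),\qquad\mathcal R_n/\alpha\to\infty. \tag{A.10}$$
We may assume that $t_n\to t_\infty\in[-\infty,\infty]$.

*Step 1: the deterministic part.* Let $s=S_n+t\tau_n$, so that $(s-S)J_n/\Sigma_n=B_n(0)+t$ and $s-S=O((1+|t|)\alpha)$. By A2(i), uniformly in $|u|\le\delta$,
$$Q_n(u,s)=Q_n(u,S)-(s-S)\sum_iL_u(y_i)j(x_i)+O(1+t^2).$$
By (A.1)–(A.3), the last sum is $J_n\{1+u+o(\delta)+O(\alpha^2)\}$. By A4,
$$Q_n(u,S)/\Sigma_n=B_n(0)+(\beta+\dot\beta)u+o(\delta)+O(\alpha).$$
Combining these relations gives
$$Q_n(u,s)/\Sigma_n=-t+(\dot\beta-t)u+o((1+|t|)\delta)+O((1+t^2)\alpha).$$
The same calculation applies with $t+\mu u$ in place of $t$.

Put $s_u=S_n+(t+\mu u)\tau_n$ and $\Sigma=\Sigma_n(s_0)$. By (A.4), $\Sigma/\Sigma_n=1+O((1+|t|)\alpha)$. Also by (A.4), replacing $\lambda(\sigma_i/s_u)$ by $E\chi(Y_i^*/s_u)$ changes $Q_n(u,s_u)$ by $O(1)$. Define
$$X(u)=\Sigma^{-1}\sum_iL_u(y_i)\xi_i(s_u),\qquad X_0(u)=\Sigma^{-1}\sum_iL_u(y_i)\xi_i(s_0),\qquad W=X(0).$$
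Outside the exceptional event of Lemma A.2,
$$T_n(u)>t+\mu u\iff X(u)+(\dot\beta-\mu-t)u>t+\epsilon_n(u), \tag{A.11}$$
where $\epsilon_n$ is deterministic and $\sup_{|u|\le\delta}|\epsilon_n(u)|=o((1+|t|)\delta)+O((1+t^2)\alpha)$.

*Step 2: the moving threshold.* The range of $s_u$ has length at most $C\alpha\delta$. Divide it into $q$ equal parts with endpoints $s^{(0)}\le\dots\le s^{(q)}$. Put
$$\zeta_{il}=\chi(Y_i^*/s^{(l-1)})-\chi(Y_i^*/s^{(l)}),\qquad\zeta_i=\sum_l\zeta_{il}.$$
These variables lie in $[0,1]$. By (A.4), $E\zeta_{il}\le C(\alpha\delta/q+\omega_i)$ and $E\zeta_i\le C(\alpha\delta+\omega_i)$. Monotonicity of $\chi$ bounds $\Sigma\sup_u|X(u)-X_0(u)|$ by
$$\sum_i\Lambda_\delta(y_i)(\zeta_i+E\zeta_i)+\max_l\sum_i|L(y_i)|(\zeta_{il}+E\zeta_{il})+\max_l\Big|\sum_iL(y_i)\{\xi_i(s^{(l)})-\xi_i(s_0)\}\Big|.$$
After division by $\Sigma$, each sum has mean at most $C(\delta/q+\delta^2+\alpha)$ and variance at most $C(\alpha\delta+\alpha^2)$. Consequently
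$$\Big\|\sup_{|u|\le\delta}|X(u)-X_0(u)|\Big\|_2\le C\big\{\delta/q+\delta^2+q^{1/2}(\alpha\delta+\alpha^2)^{1/2}\big\}. \tag{A.12}$$
With $q=1$ this is $O(\rho+\alpha)$. If $\alpha=o(\rho)$, the left side is $o(\rho)$, since $q$ is arbitrary.

Resampling $U_j$ changes $X(u)-W$, for every $|u|\le\delta$, by at most $d_j+d_j'\le C\alpha$, where
$$d_j=\Sigma^{-1}\sum_{i\in\{j-1,j\}}\Lambda_\delta(y_i),\qquad d_j'=\Sigma^{-1}\sum_{i\in\{j-1,j\}}\bar L_1(y_i)(\zeta_i+\zeta_i^j).$$
By (A.3), $\sum d_j^2\le C(\rho+\alpha)^2$ and $\sum Ed_j'\le C$. In view of Lemma A.1 and (A.12), Lemma A.3 applies with $\varrho=\rho+\alpha$ to $\pm\Delta_0$, where
$$\Delta_0=\sup_{u\in I}|X(u)-W|.$$
For fixed $\nu$, it also applies to the supremum and the infimum over $I$ of $X(u)-W+\nu u$.

*Step 3: a first bound, and large $t$.* Let $t_\pm=t\pm C\{(1+|t|)\delta+(1+t^2)\alpha\}$. By (A.11),
$$P(W-\Delta_0>t_+)-O(\alpha)\le p^-\le p^+\le P(W+\Delta_0>t_-)+O(\alpha).$$
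Since $t_\pm-t=o(1+|t|)$, we have $|\Phi(t_\pm)-\Phi(t)|\le C(\delta+\alpha)e^{-t^2/4}$. Lemma A.3(a) gives $\mathcal R_n=O(\rho+\alpha)$, so (A.10) forces $\alpha=o(\rho)$. As $m(\delta)\asymp\rho$, we reach a contradiction once we show that $\mathcal R_n=o(\rho)$.

If $|t_\infty|=\infty$, the Cauchy–Schwarz and Chebyshev inequalities give $E\{\Delta_0\varphi_\eta(W-t_\pm)\}=o(\rho)$ for each $\eta$. Lemma A.3(b) then yields $\limsup\mathcal R_n/\rho\le C\eta$, which settles this case.

*Step 4: passage to the Gaussian process.* Now let $t_\infty$ be finite, and put $\nu=\dot\beta-\mu-t_\infty$. Define
$$\Delta=\sup_{u\in I}\{X(u)-W+\nu u\},\qquad\tilde\Delta=\sup_{|u|\le\delta}\{e^{u/2}Z(u)-Z_0+\nu u\}.$$
By (A.11) and Lemma A.3(b), for each fixed $\eta$,
$$p^+=\bar\Phi(t)+E\{\Delta\varphi_\eta(W-t_\infty)\}+O(\eta\rho)+o(\rho), \tag{A.13}$$
where the constant in $O(\eta\rho)$ does not depend on $\eta$. We claim that
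$$E\{\Delta\varphi_\eta(W-t_\infty)\}=E\{\tilde\Delta\varphi_\eta(Z_0-t_\infty)\}+o(\rho). \tag{A.14}$$

By (A.12), we may replace $X$ by $X_0$ in $\Delta$. By (A.3), $|X_0(u)-X_0(u')|\le C\alpha$ when $|u-u'|\le1/N$, so we may also take $I=[-\delta,\delta]$.

The function $u\mapsto\|\bar L_u-\bar L_{-\delta}\|_2^2$ increases continuously from $0$ to $\rho^2$. Split its range into $q$ equal parts, and refine the resulting partition of $[-\delta,\delta]$ by a uniform one. This gives at most $2q$ intervals $[u_{l-1},u_l]$ with
$$u_l-u_{l-1}\le2\delta/q,\qquad\|\bar L_{u_l}-\bar L_{u_{l-1}}\|_2^2\le\rho^2/q.$$
By the fourth-moment bounds of Lemma A.1, restricting either supremum to the points $u_l$ causes an $L^2$ error of at most $C\rho q^{-1/4}+o(\rho)$.

Fix $q$. A linear combination of $W$ and the variables $\{X_0(u_l)-W\}/\rho$ has the form $\Sigma^{-1}\sum_ik(y_i)\xi_i(s_0)$. Here $\|k\|_V=O(1/\rho)=o(N^{1/2})$, and by (A.1) and (A.2) the functions $k^2$ have bounded integrals and uniformly negligible tails. By (A.5), the covariance matrix of these variables differs by $o(1)$ from that of $Z_0$ and $\{e^{u_l/2}Z(u_l)-Z_0\}/\rho$.

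Every subsequence has a further subsequence along which these matrices and the numbers $u_l/\rho$ converge. The coefficients $k(y_i)/\Sigma$ are uniformly $o(1)$ and have bounded sum of squares. By Lemma A.3(a) with $\Delta=0$ and the Cramér–Wold device, the two vectors have the same Gaussian limit. Their second moments are bounded, so the two expectations in (A.14), with the suprema restricted and after division by $\rho$, have the same limit. Letting $q\to\infty$ proves (A.14).

*Step 5: the Gaussian calculation.* The process $Z^\circ(u)=Z(u)-r(u)Z_0$ is independent of $Z_0$. For $|u|\le\delta$ we have $1-r(u)\le C\rho^2$, and so
$$e^{u/2}Z(u)-Z_0=\{1+O(\delta)\}Z^\circ(u)+\{u/2+O(\rho^2)\}Z_0.$$
The weight $\varphi_\eta(Z_0-t_\infty)$ vanishes unless $|Z_0-t_\infty|\le\eta$, and its mean is $\phi(t_\infty)+O(\eta)$. Hence the expectation on the right of (A.14) equals
$$\phi(t_\infty)\,E\sup_{|u|\le\delta}\{Z^\circ(u)+(\nu+t_\infty/2)u\}+O(\eta\rho)+o(\rho).$$
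Replacing $Z^\circ(u)$ by $Z(u)-Z_0$ costs $O(\rho^2)$. By Proposition 4.2(b), the first term is therefore $c_\mu(t_\infty)m(\delta)+o(\rho)$. Letting $\eta\downarrow0$ in (A.13) gives $\mathcal R_n=o(\rho)$ for $p^+$.

For $p^-$, replace suprema by infima. Since $Z$ and $-Z$ have the same law, only the sign of the leading term changes. This contradicts (A.10) in both cases. ∎

### A.4. Proofs of the theorems

The next lemma converts crossing probabilities into worst cases. Its lower bound uses the extremal coupling idea of Makarov (1981) and Rüschendorf (1982). We write $\hat u=\log(\hat h/h_n)$.

**Lemma A.5.** *Let $\mathcal A(u)$, $u\in\mathbb R$, be a jointly measurable family of events determined by the data, and put*
$$\Pi(I)=P\Big\{\bigcup_{u\in I}\mathcal A(u)\Big\}-P\{\mathcal A(0)\}.$$
*Let $c>0$ and $0<\epsilon<1$. Suppose that $|\Pi(I)-cm(\delta)|\le\epsilon cm(\delta)+C\alpha$ for $\delta\le\delta_0$ and both choices of $I$. If $\mathcal E=\mathcal E(c,H)<cm(\delta_0)$, then*
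$$\Big|\sup_{\hat h\in\mathcal C_n(H)}P\{\mathcal A(\hat u)\}-P\{\mathcal A(0)\}-\mathcal E\Big|\le\epsilon\mathcal E+C\alpha.$$

*Proof.* Every selector in $\mathcal C_n(H)$ satisfies
$$P\{\mathcal A(\hat u)\}-P\{\mathcal A(0)\}\le\Pi([-\delta,\delta])+H(\delta).$$
The infimum defining $\mathcal E$ can be restricted to $\delta\le\delta_0$, which gives the upper bound.

For the lower bound, we may assume that $p=(1-\epsilon)\mathcal E-C\alpha>0$. Let $\vartheta$ be the least $|u|$ among the grid points of $[-\delta_0,\delta_0]$ at which $\mathcal A(u)$ occurs. Set $\vartheta=\infty$ if there is no such point or if $\mathcal A(0)$ occurs. Then
$$P(\vartheta\le\delta)\ge(1-\epsilon)cm(\delta)-C\alpha\qquad(\delta\le\delta_0),$$
and in particular $P(\vartheta\le\delta_0)\ge p$.

Choose an event of probability $p$ consisting of the smallest values of $\vartheta$, breaking ties with the auxiliary uniform variable. On this event let $\hat u$ be a grid point realizing $\vartheta$, and elsewhere let $\hat u=0$. For $\delta\le\delta_0$,
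$$P(|\hat u|>\delta)=\{p-P(\vartheta\le\delta)\}_+\le\{\mathcal E-cm(\delta)\}_+\le H(\delta).$$
For larger $\delta$ the probability is zero. The selector thus belongs to $\mathcal C_n(H)$, and it satisfies $P\{\mathcal A(\hat u)\}=P\{\mathcal A(0)\}+p$. ∎

**Proof of Theorem 4.1.** Take $\mu=0$, so that $c^*=\max_tc_0(t)$. For $\hat h\in\mathcal C_n(H)$, $I=[-\delta,\delta]$ and all $t$,
$$p^--H(\delta)\le P\{T_n(\hat u)>t\}\le p^++H(\delta).$$
By Lemma A.4, $\mathcal D_n(H)\le(1+\epsilon)c^*m(\delta)+H(\delta)+C\alpha$ for $\delta\le\delta_0$. With $\mathcal E_0=c^*m(\delta_0)/2$, taking the infimum gives the upper bound in (a).

For the lower bound, let $t^*$ maximize $c_0$ and apply Lemma A.5 to $\mathcal A(u)=\{T_n(u)>t^*\}$. Its hypothesis follows from Lemma A.4, whose case $\delta=0$ also gives $P\{\mathcal A(0)\}=\bar\Phi(t^*)+O(\alpha)$.

For (b), use (a) with $\epsilon=1/2$. Only the case $\mathcal E>\mathcal E_0$ remains. There the upper bound follows from $\mathcal D_n(H)\le1$. The profile $H'=\min(H,\mathcal E_0)$ has $\mathcal E(c^*,H')=\mathcal E_0$, so
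$$\mathcal D_n(H)\ge\mathcal D_n(H')\ge\mathcal E_0/2-C\alpha.$$
Since $\mathcal E\le1$, this proves the lower bound. ∎

**Proof of Theorem 4.2.** Let $\mathcal A(u)=\{S\notin\mathcal I_n(h_ne^u)\}$. This event occurs exactly when $T_n(u)>t_n^+(u)$ or $T_n(u)\le t_n^-(u)$, where
$$t_n^\pm(u)=\big[S\exp\{\pm zw(h_n)e^{-u/2}\}-S_n\big]/\tau_n.$$
We have $t_n^\pm(0)\to\pm z-\beta$. The derivative of $t_n^\pm$ tends to $\mp z/2$ as $n\to\infty$ and $u\to0$. So for any $\epsilon'>0$, if $n$ is large and $\delta$ is small, each boundary lies within $\epsilon'\delta$ of the line $t_n^\pm(0)\mp zu/2$ on $[-\delta,\delta]$.

Apply Lemma A.4 to these lines shifted by $\pm\epsilon'\delta$, and recall that $\delta\le Cm(\delta)$. Allowing all $u\in I$ instead of $u=0$ increases the probabilities of the two kinds of failure by
$$c_{-z/2}(z-\beta)\,m(\delta)\qquad\text{and}\qquad c_{z/2}(-z-\beta)\,m(\delta),$$
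up to an arbitrarily small multiple of $m(\delta)$ and a term $O(\alpha)$. The two coefficients add up to $c_z^*$.

It remains to bound the probability that both kinds of failure occur in $I$. Fix $-z-\beta<t_2<t_1<z-\beta$. For $l=1,2$, let $W_l$ and $\Delta_{0,l}$ be the variables $W$ and $\Delta_0$ of the proof of Lemma A.4, with $t=t_l$ and $\mu=0$. By (A.11), for large $n$ and small $\delta$, a double failure outside the exceptional event implies
$$|W_1-W_2|+\Delta_{0,1}+\Delta_{0,2}\ge(t_1-t_2)/2.$$
By (A.4), $\operatorname{Var}(W_1-W_2)=O(\alpha)$. Chebyshev's inequality therefore bounds the probability of a double failure by $C(\alpha+\rho^2)$.

The hypothesis of Lemma A.5 thus holds with $c=c_z^*$, which proves (a). Part (b) follows as in the proof of Theorem 4.1. ∎

**Proof of Proposition 4.1.** (a) In the first case, $\lambda''(\theta)=\theta^{-2}E\{(\theta U_1^*)^2\chi''(\theta U_1^*)\}$ is locally bounded, and $\chi$ is Lipschitz. For $y=\theta'U_2-\theta U_1$, we have $|U_2|\le C(|y|+|U_1|)$. Hence
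$$|\chi'(y)U_2|\le C\{1+\min(|U_1|,|U_2|)\}\le C(1+|U_1U_2|^{1/2}).$$
Integrating in $\theta'$ proves A2(ii).

In the second case, write $\chi(y)=\int1\{|y|>c\}\,d\chi(c)$, where the measure has bounded support. The density $G_*'$ of $U_1^*$ is bounded and Lipschitz, being the convolution of a bounded density with one of bounded variation. So
$$\lambda'(\theta)=2\theta^{-2}\int c\,G_*'(c/\theta)\,d\chi(c)$$
is locally Lipschitz. Given $U_1$ and $c$, the indicators compared in A2(ii) are built from half-lines in $U_2$. With $w=\pm c+\theta U_1$, their symmetric differences have probability
$$|G((w-d)/\theta')-G(w/\theta)|\le\|G'\|_\infty|d|/\theta'+\sup_y|yG'(y)|\,|\log(\theta'/\theta)|.$$
This proves A2(ii).

(b) Let $\ell=f\{\lambda(\sigma/S)-b\}$ on $[0,1]$. Outside $[0,1]$, put $\ell=0$ for Nadaraya–Watson weights and $\ell=-b$ for Rosenblatt weights. By (A.3),
$$Q_n(u,S)=nh_n\int L_u(y)\,\ell(x+h_ny)\,dy+O(1).$$
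A Taylor expansion gives $\ell(x+y)+\ell(x-y)=2|y|^p\{A_p+\varepsilon(y)\}$, where $\varepsilon$ is bounded and tends to zero at the origin. Here $p=1$ and $A_1=0$ in the first case, while $p=2$ and $A_2=A$ in the second. Since $L$ is even,
$$Q_n(u,S)=nh_n^{p+1}\Big\{A_pe^{(p+1)u}\int|y|^pL+\int L_u(y)|y|^p\varepsilon(h_ny)\,dy\Big\}+O(1).$$
The last integral is $o(1)$ at $u=0$. For $|u|\le\delta_n$ it changes by at most $\int\Lambda_{\delta_n}(y)|y|^p|\varepsilon(h_ny)|\,dy$. This is $o(\delta_n)$, by (A.1) and the argument for (A.2) with the weight $|y|^p$. Dividing by $e^u\Sigma_n$ gives A4, with the stated $\beta$ and with $\dot\beta=p\beta$. ∎
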